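\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\te}{\theta}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calX}{\mathcal X}
\newcommand{\upl}{^{(l)}}
\newcommand{\upm}{^{(m)}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dep}{Dep}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{\bf The Price of Layer-by-Layer Clustering\\ in the Diverse Multiplex Network Model}
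\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies clustering of layers in the DIverse MultiPLEx (DIMPLE) network model. Parallel methods for this task, such as the Sparse Subspace Clustering of Noroozi and Pensky (2022), first summarize every layer on its own and then compare the summaries. For layers with two communities, we determine how long the summaries must be, with no restriction on how they are formed or compared. Call a layer strong if it is above the Kesten--Stigum threshold, and weak if it is below. With $n$ nodes and edge density $\rho$, two strong layers can be matched using a bounded number of bits. Matching a strong layer with a weak one takes order $\sqrt n$ bits from the former and order $n\rho$ bits from the latter. Matching two weak layers, when it is possible at all, takes order $n^2\rho$ bits from each, which is the order of the number of edges. Each lower bound holds all the way up to the threshold, even if the other layer is available in full, and is attained up to a factor $\log(1/\rho)$. We prove versions of these bounds for a growing number of layers. In particular, short summaries of weak layers are asymptotically independent, although the layers themselves may be perfectly clustered.
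\end{abstract}

\section{Introduction}
\label{sec:intro}

Many data sets consist of several networks on one set of nodes, for instance, trade networks of different commodities or brain networks of different individuals. Such a collection is called a multiplex network, and its members are called layers. Often there is no single community structure that suits all layers. In the DIverse MultiPLEx (DIMPLE) model of Pensky and Wang \cite{PW}, the layers fall into unknown groups. Layers in one group follow Stochastic Block Models (SBM) with common communities, but each layer has its own connection probabilities. The model contains the multilayer SBM \cite{LL} and the mixture multilayer SBM \cite{Jing,LLX}. Its central problem is the between-layer clustering, that is, the recovery of the groups.

There are two approaches to this problem. The {\it layer-by-layer} approach replaces each layer by a summary and clusters the summaries. The summary is a spectral projector in \cite{PW,P24}, and a low-rank approximation of the centered adjacency matrix in the Sparse Subspace Clustering (SSC) method of Noroozi and Pensky \cite{NP}. These methods run in parallel and never need two raw layers in one place, but their guarantees require a large signal in every layer. The {\it pooling} approach \cite{Jing,LLX,P25} works with the whole adjacency tensor and tolerates much weaker layers. Pensky \cite{P25} attributes this difference to the layer-by-layer analysis as such. To our knowledge, this has not been proved, and it is not obvious. A layer does not need to find its communities in order to be clustered. It only needs a fingerprint that is correlated with the fingerprints of the other layers in its group, and the fingerprint does not have to be spectral.

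In the present paper, we find the shortest possible length of such fingerprints for layers with two symmetric communities. Let $\rho_l$ be the density of layer $l$, and let $\lam_l$ be its signal strength, scaled so that $|\lam_l|=1$ is the Kesten--Stigum threshold. For deciding whether two layers with $|\lam_1|\ge|\lam_2|>0$ belong to the same group, the answer is given in Table~\ref{tab}. It has four different scales, and the cost for a layer depends on the strength of its partner as well as on its own.

\begin{table}[h]
\centering
\caption{Orders of the necessary and sufficient lengths of the summaries. The entries that contain $\rho_l$ are sharp up to a factor $\log(1/\rho_l)$, and the others up to a constant.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Signal strengths & Bits from layer 1 & Bits from layer 2\\
\hline
$|\lam_2|>1$ & $1$ & $1$\\
$|\lam_1|>1>|\lam_2|$ & $\sqrt n$ & $n\rho_2$\\
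$|\lam_1|<1$, \ $\lam_1^2+\lam_2^2>1$ & $n^2\rho_1$ & $n^2\rho_2$\\
\hline
$\lam_1^2+\lam_2^2<1$ & \multicolumn{2}{c|}{the full data do not suffice}\\
\hline
\end{tabular}
\end{table}

The main contributions are the lower bounds $n^2\rho$ and $n\rho$. The first says that, below the threshold, no summary is essentially better than the list of edges. It does not follow from the impossibility of estimating communities: the labels of $O(\sqrt n)$ nodes are useless for estimation, and yet they suffice for clustering a layer. We establish the key estimate for a small signal and carry it to the threshold by analytic continuation in the signal strength. The second bound holds for any number of layers, and even if the communities of all groups are known. It rests on a dimension-free bound for the posterior variances of all quadratic forms of the labels, valid throughout the subcritical regime.

The remainder of the paper has the following structure. Section~\ref{sec:model} describes the model, the notation and the related work. Section~\ref{sec:methods} defines layer-by-layer procedures and gives two of them. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{sec:proofs} contains the proofs.

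\section{The DIMPLE model}
\label{sec:model}

\subsection{Review of the model}

There are $L\ge 2$ layers on the nodes $[n]=\{1,\dots,n\}$, and an unknown clustering function $c:[L]\to[M]$, $M\le L$. As in \cite{NP}, communities are drawn independently for different groups. We consider two equally likely communities, so the label vectors $z^{(1)},\dots,z^{(M)}$ are independent and uniform on $\{\pm1\}^n$. The adjacency matrices $A\upl$ are symmetric with zero diagonals. Given the labels, their entries above the diagonals are independent, and
\begin{equation}\label{eq:model}
A\upl_{ij}\sim\text{Bernoulli}\big(\rho_l\,(1+\te_l\, z\upm_i z\upm_j)\big),\qquad m=c(l).
\end{equation}
The densities $\rho_l\in(0,1/2]$ and the contrasts $\te_l\in[-1,1]\setminus\{0\}$ may depend on $l$ and $n$. Thus, one group may contain both assortative and disassortative layers. The signal strength of layer $l$ is
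\begin{equation}\label{eq:lam}
\lam_l=\te_l\sqrt{n\rho_l/(1-\rho_l)}.
\end{equation}
We treat $\rho_l$ and $\te_l$ as known. This only strengthens the lower bounds.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and the spectral norms, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, $\one$ for the vector of ones, and $I(\cdot)$ for an indicator. The uniform law on $\{\pm1\}^n$ is $\mu$, and $\EE_z$, $\EE_x$ and $\|\cdot\|_p$ refer to $\mu$. For $S\subset[n]$, let $z^S=\prod_{i\in S}z_i$ and $\hat g(S)=\EE_z\, g(z)z^S$. Pairs of nodes are denoted by $e=\{i,j\}$, and $z_e=z_iz_j$. For random elements $X_1,\dots,X_k$, we denote by $\Dep(X_1,\dots,X_k)$ the total variation distance between their joint law and the product of their marginal laws.

A number $\eps\in(0,1/2)$ is fixed throughout. Layer $l$ is {\it strong} if $|\lam_l|\ge1+\eps$, and {\it weak} if $|\lam_l|\le 1-\eps$. The symbol $\CC$ stands for a positive constant that depends only on $\eps$ and may change from line to line.

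\subsection{Review of the existing results}

In model \eqref{eq:model}, the assumptions under which SSC is shown in \cite{NP} to cluster perfectly require $\lam_l^2$ to be at least of order $\log n$. The same is true for \cite{P24}. Pooling allows $\lam_l\to0$ as $L$ grows \cite{P25}; see \cite{LZZ} for its limits when $M=1$. For a single sparse layer, communities can be estimated better than by chance if and only if $|\lam_l|>1$ \cite{Mas,MNS15,MNS18}. For pooled layers with common communities, the role of $\lam_l^2$ is taken by $\sum_l\lam_l^2$ \cite{GHL,MN}. Testing whether two fully observed SBMs share their communities is studied in \cite{Gan}. Baharav et al.\ \cite{Bah} compare two specific estimators of a shared singular vector, and show that the one that aggregates individual singular vectors fails when all matrices are below their own thresholds. None of these papers considers arbitrary summaries.

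Lower bounds for arbitrary summaries are known in distributed estimation and testing \cite{Bra,DH,SVZ} and for planted problems \cite{Ras}. Closest to our setting are the communication bounds behind the streaming complexity of the maximum cut. They are of order $\sqrt n$ in \cite{Gav,KKS} and of order $n$ in \cite{KK}, and they concern players who hold matchings or graphs with small components. Our layers may be dense and arbitrarily close to the threshold, and the bounds can be as large as $n^2$. Our $\sqrt n$ bound is an adaptation of the argument of \cite{Gav,KKS}. The sources of the other tools are indicated where they are used.

\section{Between-Layer Clustering Procedures}
\label{sec:methods}

\subsection{Layer-by-layer procedures}

A {\it layer-by-layer procedure with budgets} $b_1,\dots,b_L$ forms summaries $U_l=f_l(A\upl)$, where $f_l$ takes at most $2^{b_l}$ values, and outputs a partition of $[L]$ that is a function of $U_1,\dots,U_L$. All these maps are arbitrary and need not be efficiently computable. They may depend on all $\rho_l$ and $\te_l$, and on a common random seed that is independent of the network. The lower bounds below hold for every value of the seed, so we state them for deterministic maps.

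For two communities, the SSC method of \cite{NP} uses one eigenvector and one eigenvalue of each layer. If real numbers are stored with $O(\log n)$ bits, it is a layer-by-layer procedure with $b_l=O(n\log n)$. An embedding of dimension $d$ corresponds to $b_l=O(dn\log n)$.

\subsection{Clustering algorithms}

Denote
\[
\bar A\upl=A\upl-\rho_l(\one\one^T-I_n),\qquad Y\upl=\frac{\bar A\upl}{\sqrt{n\rho_l(1-\rho_l)}},\qquad
\Phi(x)=\begin{cases}2,&x\le1,\\ x+1/x,&x>1.\end{cases}
\]
Algorithm~\ref{alg1} is intended for networks in which every group has a strong layer. Algorithm~\ref{alg2} is intended for weak layers. Their purpose is to show that the lower bounds are attained.

\begin{algorithm}[t]
\caption{Clustering with strong layers}\label{alg1}
\begin{flushleft}
{\bf Input:} The layers; an integer $n_0\le n$; a constant $\delta\in(0,1)$.\\
{\bf Output:} A partition of $[L]$.\\
{\bf Steps:}\\
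{\bf 1:} For a strong layer $l$, draw $v$ uniformly among the unit eigenvectors of $Y\upl$ for the eigenvalue of the largest modulus (the positive one in case of a tie). Draw independent signs $\hat z\upl_i$ whose means are $\delta\sqrt n\,v_i/2$, clipped to $[-1,1]$. Send $\hat z\upl_1,\dots,\hat z\upl_{n_0}$.\\
{\bf 2:} For a weak layer $l$, send the subgraph induced on $[n_0]$ if it has at most $2\rho_ln_0^2$ edges, and the empty graph otherwise.\\
{\bf 3:} Let $x\upl\in\mathbb R^{n_0}$ be the vector sent by a strong layer $l$, minus its average. Link strong layers $l$ and $l'$ if $|\la x\upl,x^{(l')}\ra|/n_0\ge\delta^4/72$.\\
{\bf 4:} Link a strong layer $l$ and a weak layer $l'$ if $(n_0^2\rho_{l'}\te_{l'})^{-1}\sum_{i,j\le n_0}x\upl_ix\upl_j\bar A^{(l')}_{ij}\ge\delta^4/72$.\\
{\bf 5:} Return the connected components.
\end{flushleft}
\end{algorithm}

\begin{algorithm}[t]
\caption{Clustering of weak layers}\label{alg2}
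\begin{flushleft}
{\bf Input:} The layers; an integer $k$.\\
{\bf Output:} A partition of $[L]$.\\
{\bf Steps:}\\
{\bf 1:} Send each layer as in Step 2 of Algorithm~\ref{alg1} with $n_0=n$.\\
{\bf 2:} For every $\calL\subset[L]$ with $|\calL|\le k$ and $\lam_\calL:=(\sum_{l\in\calL}\lam_l^2)^{1/2}\ge\sqrt{1+\eps}$, form $Y_\calL=\lam_\calL^{-1}\sum_{l\in\calL}\lam_lY\upl$. Link all layers of $\calL$ if $2\|Y_\calL\|\ge\Phi(\lam_\calL)+\Phi(\lam_\calL-\eps^2/\lam_\calL)$.\\
{\bf 3:} Return the connected components.
\end{flushleft}
\end{algorithm}

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{Assumptions}

Each statement below specifies which of the following assumptions it uses.

\medskip
\noindent{\bf A1.} Every layer is strong or weak, and $\min_l|\lam_l|\ge\eps$.

\noindent{\bf A2.} $\min_l\, n\rho_l/\log n\to\infty$ as $n\to\infty$.

\noindent{\bf A3.} $L$ is bounded by a fixed power of $n$.

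\subsection{Sufficient budgets}

\begin{theorem}\label{th:upper}
Let {\bf A1}--{\bf A3} hold, let $\eta\in(0,1)$ be fixed, and let $n$ be large enough. In each of the following cases, a polynomial-time layer-by-layer procedure recovers the groups exactly with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] All layers are strong, and $b_l=\CC\log(L/\eta)$.
\item[(b)] Every group contains a strong layer, $b_l=\CC\sqrt{n\log(L/\eta)}$ for the strong layers, and $b_l=\CC\, n\rho_l\log(1/\rho_l)\log(L/\eta)$ for the weak ones.
\item[(c)] All layers are weak; for a fixed $k$, any two layers of one group lie in a set $\calL$ of at most $k$ layers of that group with $\sum_{l\in\calL}\lam_l^2\ge1+\eps$; and $b_l=\CC\, n^2\rho_l\log(1/\rho_l)$.
\end{enumerate}
\end{theorem}

\subsection{Necessary budgets}

The first lower bound shows that weak layers cannot be compressed.

\begin{theorem}\label{th:weak}
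Let all layers be weak, $\eta\in(0,1)$ and $\Gamma_l=\log(2+\te_l^2\log n)$. There is a constant $C_\eps$, depending only on $\eps$, with the following property. If
\begin{equation}\label{eq:budget}
1+b_l\,\te_l^2\le n\,(\eta/L)^{C_\eps\Gamma_l}
\end{equation}
for all $l$ with at most one exception, then $\Dep(U_1,\dots,U_L)\le\eta$ for every clustering function $c$ and all maps $f_l$. The exceptional layer may be sent in full.
\end{theorem}

The marginal law of $U_l$ does not depend on $c$. Hence, under \eqref{eq:budget}, the output of any procedure is within total variation distance $\eta$ of a guess that ignores the data. If there are strong layers, the theorem applies to the groups that have none, since the other groups are independent of them.

For a weak layer, $n/\te_l^2\ge n^2\rho_l$. If $n\rho_l$ is at least of order $\log n$, as in \cite{NP}, then $\Gamma_l$ is bounded. For fixed $L$, the theorem then excludes all summaries with $o(n^2\rho_l)$ bits. Under {\bf A2}, these include the summaries used by SSC and all embeddings of dimension $o(n\rho_l/\log n)$. If $n\rho_l$ grows as a power of $n$, SSC remains excluded for $L$ up to a positive power of $n$. The theorem needs no assumption on the density. For bounded degrees and fixed $L$, it excludes $n/\mathrm{polylog}(n)$ bits.

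Some power of $L$ in \eqref{eq:budget} is unavoidable. Let all layers have the same constant $\rho$ and $\lam$, and let all groups have a fixed size $k\ge2/\lam^2$. Algorithm~\ref{alg2}, applied to the first $\lceil 2n/(k\lam^2)\rceil$ nodes, then succeeds with $O(n^2/k^2)$ bits per layer.

The second lower bound describes the cost of placing one weak layer, whatever the other layers are.

\begin{theorem}\label{th:mixed}
Let layer $l$ be weak, and let $L$ and the other layers be arbitrary.
\begin{enumerate}
\item[(a)] Under {\bf A2}, for $n$ large enough,
\[
\Dep\big(U_l,\ z^{(c(l))}\big)\le\CC\,|\te_l|\sqrt{b_l}+\CC\,n^{-1/\CC}.
\]
\item[(b)] Let $U_{-l}$ be the collection of the summaries of all other layers. Then
\[
\Dep\big(A\upl,\ U_{-l}\big)\le\CC\,n^{-1/2}\Big(\log n+\sum_{l'\ne l}b_{l'}\Big).
\]
\end{enumerate}
\end{theorem}

Since $\te_l^{-2}\ge n\rho_l$, part (a) shows that a weak layer cannot be clustered from $o(n\rho_l)$ bits, even by an oracle that knows all label vectors and all other layers. Adding layers never removes this requirement.

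Together, the theorems give the phase diagram for two layers.

\begin{corollary}\label{cor}
Let $L=2$ and {\bf A2} hold. Fix $|\lam_1|\ge|\lam_2|>0$ in one of the four regions of Table~\ref{tab}, and fix a sufficiently small $\eta>0$. Consider deciding whether $c(1)=c(2)$ with both error probabilities at most $\eta$, for large $n$. In the first three regions, each $b_l$ must be at least a constant times its entry in the table, whatever the other budget is. Conversely, constant multiples of the two entries suffice, with an additional factor $\log(1/\rho_l)$ in the entries that contain $\rho_l$. In the fourth region, no budgets suffice. The constants depend only on $\lam_1,\lam_2$ and $\eta$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

The results locate the limit of layer-by-layer clustering at the Kesten--Stigum threshold of a single layer. Above it, the approach of \cite{NP} can be taken much further: a constant signal strength and $O(\log L)$ bits per layer give perfect clustering. Below it, and for fixed $L$, every choice of summary fails unless it has about as many bits as the layer has edges. One strong layer in each group reduces this cost by a factor of order $n$, up to $\log(1/\rho_l)$. It cannot reduce it further, and its own cost rises to $\sqrt n$. This intermediate phase is due to the diversity of the layers within a group.

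Several questions remain open. We treat two symmetric communities. The lower bounds therefore apply to any model that contains this case, but we do not identify the phase boundaries for more communities. The upper bounds use the parameters $\rho_l$ and $\te_l$. We do not determine the factor $\log(1/\rho_l)$, the best power of $L$ in \eqref{eq:budget}, or the behavior on the boundaries between the regions. Finally, the lower bounds concern one round of summaries, and do not cover iterative methods that revisit the layers.

\appendix
\section{Proofs}
\label{sec:proofs}

All lemmas are proved in Section~\ref{sec:suppl}.

\subsection{Preliminaries}

We use three known facts.

\medskip\noindent
{\bf Talagrand's inequality} \cite{Tal}. Let $X$ have independent coordinates, let $\PP(X\in\mathcal A)\ge1/2$, and put $d(x)=\sup_{\|a\|\le1}\inf_{y\in\mathcal A}\sum_i|a_i|I(x_i\ne y_i)$. Then $\PP(d(X)\ge s)\le2e^{-s^2/4}$. Consequently, if the coordinates lie in $[0,1]$, $\varphi$ is convex and $\PP(\varphi(X)\le a)\ge1/2$, then
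\begin{equation}\label{eq:tal}
\PP\big(\varphi(X)\ge a+s,\ \|\nabla\varphi(X)\|\le\sigma\big)\le2\exp\big(-s^2/(4\sigma^2)\big).
\end{equation}
Indeed, $\varphi(x)-\varphi(y)\le\sum_i|\partial_i\varphi(x)|I(x_i\neq y_i)$. In particular, convex Lipschitz functions of $X$ have sub-Gaussian tails around their medians.

\medskip\noindent
{\bf Norm bound.} Let $X$ be a symmetric $n\times n$ matrix with independent centered entries, $|X_{ij}|\le\sigma_*$ and $\sum_j\EE X_{ij}^2\le\sigma^2$. Theorem 1.5 of \cite{LHY} gives $(\EE\|X\|^{2p})^{1/2p}\le n^{1/p}(2\sigma+C\sqrt p\,\sigma_*)$ for integers $p\ge 1$. By Markov's inequality with $p$ of order $\log n$, for all $a,D>0$,
\begin{equation}\label{eq:norm}
\PP\big(\|X\|>(2+a)\sigma+C_{a,D}\,\sigma_*\sqrt{\log n}\big)\le n^{-D}.
\end{equation}

\medskip\noindent
{\bf Hypercontractivity} \cite{OD}. For $q\in[0,1]$, one has $\sum_Sq^{|S|}\hat g(S)^2\le\|g\|_{1+q}^2$. If $g$ has degree $2k$ and $p\ge2$, then $\|g\|_p\le p^k\|g\|_2$.

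\medskip
Now consider one weak layer, drop the index $l$, and put $\lam_*=1-\eps$. Let $P_z$ be the law of $A$ given the labels $z$, let $P=\EE_zP_z$, and let $Q$ be the Erd\H os--R\'enyi law with density $\rho$. Let $T$ be the symmetric matrix with zero diagonal and entries
\[
t_e=\te(A_e-\rho)/(1-\rho),\qquad\text{so that}\quad |t_e|\le|\te|,\quad \EE_Qt_e=0,\quad\EE_Qt_e^2=\lam^2/n .
\]
For a set of edges $G$, let $d_i=d_i(G)$ be its degrees, $\partial G$ the set of nodes of odd degree, and $t^G=\prod_{e\in G}t_e$. For complex $w$, the usual high-temperature expansion (cf.\ \cite{ALR}) reads
\[
R^w_z(A):=\prod_e(1+wt_ez_e)=\sum_S\ell^w_S(A)\,z^S,\qquad \ell_S^w=\sum_{G:\,\partial G=S}w^{|G|}t^G .
\]
We omit $w$ when $w=1$. Then $R_z=dP_z/dQ$ and $Z:=\ell_\emptyset=dP/dQ$. The functions $\ell_S^w$ vanish for odd $|S|$ and are orthogonal in $L^2(Q)$. For $|S|=2k$,
\[
\EE_Q|\ell^w_S|^2=\kappa_k(|w|^2\lam^2),\qquad \kappa_k(y):=\sum_{G:\,\partial G=S}(y/n)^{|G|}.
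\]
We write $\kappa_k=\kappa_k(\lam^2)$. For $V\subset[n]$, we shall also need
\[
\ell_{S;V}=\sum_{G:\,\partial G=S}t^G\prod_{i\in V}\big(I(i\in S)-d_i\big).
\]

\begin{lemma}\label{lem:count}
(a) For $0\le y\le\lam_*$, the sequence $\kappa_k(y)$ is nonincreasing in $k$, $\kappa_0(y)\le\CC$, and $\kappa_k(y)\le(\CC k/n)^k$ for $k\ge1$.

(b) If $|S|\le4$, $|V|\le2$ and $n\ge\CC$, then $\EE_Q\,\ell_{S;V}^2\le\CC\,n^{-|S|/2-|V|}$.
\end{lemma}

In particular, $\EE_QZ^2\le\CC$, so that for any event $\mathcal E$,
\begin{equation}\label{eq:contig}
P(\mathcal E)\le\CC\,Q(\mathcal E)^{1/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}

We say that an event is {\it very likely} if, for every $D$, it fails with probability $O(n^{-D})$. By {\bf A3}, we may intersect very likely events over all sets of at most $k$ layers. It is very likely that $|\la z\upm,\one\ra|$ and $|\la z\upm,z^{(m')}\ra|$, $m\neq m'$, are at most $n^{2/3}$. The next lemma is a version of the well-known transition for spiked matrices \cite{BGN}.

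\begin{lemma}\label{lem:bbp}
Let $W$ be symmetric with zero diagonal and independent centered entries such that, uniformly, $|W_{ij}|=o(1/\sqrt{\log n})$ and $n\EE W_{ij}^2\to1$. Let $k$ be fixed, let $u_1,\dots,u_k\in\{\pm n^{-1/2}\}^n$ be nonrandom with $\la u_a,u_{a'}\ra\to0$ for $a\ne a'$, and let the numbers $\beta_a$ be bounded. For every fixed $s>0$, it is very likely that $\max(2,\|W+\sum_a\beta_au_au_a^T\|)$ is within $s$ of $\Phi(\max_a|\beta_a|)$.
\end{lemma}

Given the labels, $Y\upl=W\upl+\lam_l(uu^T-I_n/n)$ with $u=z^{(c(l))}/\sqrt n$. The entries of $W\upl$ are centered, are bounded by $\sqrt{2/(n\rho_l)}$, and have variances between $(1-|\te_l|)/n$ and $(1+|\te_l|)/n$. If $\lam_l$ is bounded, then $\te_l\to0$ by {\bf A2}, and Lemma~\ref{lem:bbp} applies.

The number of graphs on $n_0$ nodes with at most $2\rho_ln_0^2$ edges is at most $\exp(\CC n_0^2\rho_l\log(1/\rho_l))$. For $n_0^2\ge n$, it is very likely that the edge limit in Step 2 of Algorithm~\ref{alg1} is respected. This gives the budgets of the weak layers.

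\medskip\noindent
{\it Part (c).} Apply Lemma~\ref{lem:bbp} to $Y_\calL$, with $\beta_m=\lam_\calL^{-1}\sum_{l\in\calL:\,c(l)=m}\lam_l^2$. If $\calL$ lies in one group, then $\max_m\beta_m=\lam_\calL$. Otherwise, $\max_m\beta_m\le\lam_\calL-\eps^2/\lam_\calL$. Since $1+\eps\le\lam_\calL^2\le k$, the corresponding values of $\Phi$ differ by at least a positive constant. Hence, it is very likely that Algorithm~\ref{alg2} links exactly those tested sets that lie in one group.

\medskip\noindent
{\it Parts (a) and (b).} For a strong layer, $\|Y\upl\|=|v^TY\upl v|\le\|W\upl\|+|\lam_l|(\la u,v\ra^2+1/n)$. If $|\lam_l|\le12$, Lemma~\ref{lem:bbp} and \eqref{eq:norm} make it very likely that $\|Y\upl\|-\|W\upl\|\ge(\Phi(1+\eps)-2)/2$. If $|\lam_l|>12$, it is very likely that $\|W\upl\|\le3$, and then $\|Y\upl\|\ge|\lam_l|(1-1/n)-3$. In both cases, $|\la u,v\ra|\ge\delta$ for some $\delta=\delta(\eps)$, which we use in Algorithm~\ref{alg1}.

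Clipping changes a number $y$ by at most $y^2$. Therefore, the conditional mean of $\la\hat z\upl,z^{(c(l))}\ra$ has modulus at least $\delta^2n/4$. Let $\alpha_l\pm\beta_l$ be the averages of $\hat z\upl$ over the two communities. By Hoeffding's inequality, it is very likely that $|\beta_l|\ge\delta^2/6$.

Given all labels, the other layers and $(\alpha_l,\beta_l)$, the entries of $\hat z\upl$ within each community are in a uniformly random order. Write $\la x,y\ra_0=n_0^{-1}\sum_{i\le n_0}x_iy_i$. Let $y$ be one of the vectors $\one$, $z\upm$ or $\hat z^{(l')}$, $l'\ne l$. Split $[n_0]$ into four parts according to the signs of $y_i$ and $z_i^{(c(l))}$, and apply Hoeffding's inequality for sampling without replacement \cite{Hoe} to each part. For $s\in(0,1)$, with probability at least $1-\CC L^2e^{-s^2n_0/\CC}$, all of the quantities
\[
\la\hat z\upl-\alpha_l\one-\beta_lz^{(c(l))},y\ra_0,\qquad \la z\upm,\one\ra_0,\qquad\la z\upm,z^{(m')}\ra_0\quad(m\neq m')
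\]
have modulus at most $s$. On this event,
\[
\la x\upl,z\upm\ra_0=\beta_l\,I(c(l)=m)+O(s),\qquad \la x\upl,x^{(l')}\ra_0=\beta_l\beta_{l'}\,I(c(l)=c(l'))+O(s).
\]
Let $s$ be a small multiple of $\delta^4$. Then Step 3 makes no errors, and $n_0=\lceil\CC\log(L/\eta)\rceil$ proves (a).

Given the labels and $x\upl$, the statistic in Step 4, computed from the true subgraph, has mean $\la x\upl,z^{(c(l'))}\ra_0^2+O(1/n_0)$. By Bernstein's inequality, it deviates from this mean by $s$ with probability at most $2\exp(-s^2n_0^2\rho_{l'}\te_{l'}^2/\CC)$. Since $\rho_{l'}\te_{l'}^2\ge\eps^2/(2n)$, the choice $n_0=\lceil\CC\sqrt{n\log(L/\eta)}\rceil$ proves (b). \qed

\subsection{The summary of one weak layer}
\label{sec:one}

Theorem~\ref{th:weak} will follow from a statement about one weak layer with a summary $U=f(A)$ of $b$ bits. By \eqref{eq:norm}, there is an absolute constant $C_0\ge1$ such that $Q(\|T\|>\Lambda)\le1/n$ for $\Lambda=C_0(1+|\te|\sqrt{\log n})$. Let $\tau>0$ be smaller than a suitable constant depending on $\eps$, and set
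\begin{gather*}
w_0=\frac1{24\Lambda},\qquad r=\lam_*^{-1/2},\qquad \omega=\frac{\log r}{\log(2r/w_0)}\in(0,1),\\
\gamma=\tau^{17/\omega},\qquad\alpha=\gamma^8,\qquad h=\alpha n,\qquad k_0=\lfloor\gamma^6n\rfloor .
\end{gather*}
In this section we assume that
\begin{equation}\label{eq:standing}
n\ge\alpha^{-5},\qquad b\,\te^2\le\alpha^3n .
\end{equation}
Thus $n$ is large and $h\ge n^{4/5}$, so that $h$ dominates $n^{3/4}$ and $\log(n/\tau)$. Write $Q(u)=Q(U=u)$, where $u$ ranges over the values of $f$. Let $\EE_u$ and $\la\cdot,\cdot\ra_Q$ be the expectation and the inner product for this law. Define
\[
\calG=\Big\{A:\ \|T\|\le\Lambda,\quad \te^2\Big|\sum_e(A_e-\rho)\Big|\le n^{3/4},\quad Q(f(A))\ge2^{-b}/n\Big\}.
\]
The variance of $\te^2\sum_eA_e$ under $Q$ is at most $n$, so $Q(\calG^c)\le3n^{-1/2}$. Put
\begin{gather*}
F^w(z,u)=\EE_Q\big[I(\calG)R^w_z\,\big|\,U=u\big],\qquad m^w(u)=\EE_zF^w(z,u),\\
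\calH=\{(z,u):\ m(u)\ge\tau,\ F(z,u)\le e^hm(u)\},\\
\phi_x(u)=I\big((x,u)\in\calH\big)\frac{F(x,u)}{m(u)},\qquad g_x(z)=\la F(z,\cdot),\phi_x\ra_Q .
\end{gather*}
Up to the truncations, $g_x$ is the posterior density of the labels given the summary, averaged over the summaries generated from the true labels $x$. The next statement says that it is almost flat.

\begin{proposition}\label{prop:flat}
There is a set $\calX$ with $\mu(\calX)\ge1-\tau$ such that $\|g_x\|_{1/\tau}\le1+2\tau$ for all $x\in\calX$.
\end{proposition}

For real $w$ with $|w|\le1$ and $|w\te|\le1/2$, one can write
\begin{equation}\label{eq:ising}
R_z^w(A)=\exp\big(\chi(A)+\tfrac12z^TJ(A)z\big),\qquad J_e=\artanh(wt_e),\quad\chi=\tfrac12\sum_e\log(1-w^2t_e^2).
\end{equation}
Since $A_e$ takes two values, $J_e$ and $\chi$ are affine in $A$. Specifically, $J_e=a\,wt_e+\EE_QJ_e$, where $1\le a\le4/3$ and $|\EE_QJ_e|\le\EE_Q|wt_e|^3\le|w|/n$. The slope of $J_e$ in $A_e$ is at most $3|\te|$ in modulus. The slope of $\chi$ is the same for all $e$ and is at most $\te^2$ in modulus. Hence,
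\begin{equation}\label{eq:onG}
\|J(A)\|\le3|w|\Lambda,\qquad|\chi(A)-\EE_Q\chi|\le n^{3/4}\qquad\text{for }A\in\calG .
\end{equation}

\begin{lemma}\label{lem:ising}
If $J$ is symmetric and $\|J\|\le1/4$, then the law on $\{\pm1\}^n$ proportional to $\exp(z^TJz/2)$ satisfies $\|\EE zz^T\|\le2$ and $\EE e^{\la v,z\ra}\le e^{\|v\|^2}$ for all $v\in\mathbb R^n$.
\end{lemma}

\begin{lemma}\label{lem:dens}
(a) For real $|w|\le w_0$, one has $\EE_u\EE_zF^w(z,u)^2\le2e^h$.

(b) If $z\sim\mu$ and $A\sim P_z$, then $\PP(A\in\calG,\ (z,U)\in\calH)\ge1-\CC\tau$.
\end{lemma}

\noindent
{\bf Proof of Proposition~\ref{prop:flat}.} Consider the Fourier coefficients of $F^w$ in $z$, and their weights:
\[
\hat F^w_S(u)=\EE_Q[I(\calG)\ell_S^w\mid U=u],\qquad W_k(w)=\sum_{|S|=2k}\EE_u|\hat F_S^w(u)|^2 .
\]
By Jensen's inequality and Lemma~\ref{lem:count}(a), for $k\ge1$,
\begin{equation}\label{eq:disc}
W_k(w)\le\binom n{2k}\kappa_k(\lam_*)\le(\CC n/k)^k\qquad\text{for all complex }|w|\le r .
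\end{equation}

{\it Step 1: a small signal.} We show that
\begin{equation}\label{eq:segment}
W_k(w)\le(\CC\gamma n/k)^k\qquad\text{for real }|w|\le w_0\text{ and }1\le k\le k_0 .
\end{equation}
Let $s=\sqrt{k/(\gamma n)}$, so that $s^2\le\gamma^5$, and let $q=\tanh s$. Fix $u$ with $m^w(u)>0$. Let $\nu$ be the law with density $F^w(\cdot,u)/m^w(u)$ with respect to $\mu$, and let $\psi(v)=\log\int e^{\la v,z\ra}d\nu(z)$. By \eqref{eq:ising} and \eqref{eq:onG}, $\nu$ is a mixture of laws covered by Lemma~\ref{lem:ising}. Hence, $\psi(v)\le\|v\|^2$. Since $1+qy=e^{sy}/\cosh s$ for $y=\pm1$,
\begin{equation}\label{eq:gen}
\sum_Sq^{|S|}\hat F^w_S(u)^2=(\cosh s)^{-n}\,m^w(u)\,\EE_z\big[F^w(z,u)\,e^{\psi(sz)}\big].
\end{equation}
One has $\EE_xe^{\psi(ax)}=(\cosh a)^n\le e^{a^2n/2}$ for every real $a$. Therefore, the set
\[
\mathcal A=\Big\{x:\ \psi\Big(\frac{sx}{1-\gamma}\Big)\le\frac{s^2n}{2(1-\gamma)^2}+\log2\Big\}
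\]
has $\mu(\mathcal A)\ge1/2$. If $z$ differs from some $x\in\mathcal A$ in at most $\gamma^2n$ coordinates, then, by convexity,
\[
\psi(sz)\le(1-\gamma)\,\psi\Big(\frac{sx}{1-\gamma}\Big)+\gamma\,\psi\Big(\frac{s(z-x)}\gamma\Big)\le\frac{s^2n}2+5\gamma s^2n+\log2 .
\]
By Talagrand's inequality, the remaining $z$ have measure at most $2e^{-\gamma^4n/4}$. For them, use $\psi(sz)\le s^2n$ and the Cauchy--Schwarz inequality. Now average \eqref{eq:gen} over $u$. Using $\EE_um^w(u)^2\le\CC$, Lemma~\ref{lem:dens}(a) and $\log\cosh s\ge s^2/2-s^4/12$, we obtain
\[
q^{2k}W_k(w)\le\CC\exp\big(5\gamma s^2n+s^4n/12\big)+\CC\exp\big(\gamma^5n+h/2-\gamma^4n/8\big)\le\CC e^{6k}.
\]
Since $q\ge s/2$, this proves \eqref{eq:segment}.

\medskip
{\it Step 2: continuation to $w=1$.} We use the classical two-constants argument. Fix $1\le k\le k_0$. The vector $(\hat F_S^w)_{|S|=2k}$ is a polynomial in $w$. Take its inner product with the unit vector in the direction of its value at $w=1$, and divide by $(\CC n/k)^{k/2}$. By \eqref{eq:disc} and \eqref{eq:segment}, the resulting scalar polynomial $p$ satisfies $|p|\le1$ on the disc $|w|\le r$, and $|p|\le\gamma^{k/2}$ on the segment $[-w_0,w_0]$.

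The function $\Psi(w)=\mathrm{Re}\,\arcosh(w/w_0)\ge0$ is continuous, vanishes on the segment and is harmonic outside it. Since $|w|\le w_0\cosh\Psi(w)$, one has $\Psi(w)\ge\Psi(r)$ for $|w|=r$. Thus the inequality
\[
\log|p(w)|\le\big(1-\Psi(w)/\Psi(r)\big)\log\gamma^{k/2}
\]
holds on the segment and on the circle. By the maximum principle for subharmonic functions, it holds at $w=1$. Since $\Psi(r)-\Psi(1)\ge\log r$ and $\Psi(r)\le\log(2r/w_0)$, we get $|p(1)|\le\gamma^{\omega k/2}$. Consequently, $W_k(1)\le(\CC\tau^{17}n/k)^k$, and by Lemma~\ref{lem:count}(a),
\begin{equation}\label{eq:key}
\kappa_kW_k(1)\le\tau^{16k},\qquad1\le k\le k_0 .
\end{equation}

{\it Step 3: the Fourier weights of $g_x$.} Since $\EE_uF(z,u)\le1$ for all $z$, one has $0\le g_x\le e^h$ and $\EE_zg_x(z)\le1$. Write $g_x=\hat g_x(\emptyset)+g_x^{\rm lo}+g_x^{\rm hi}$, where $g_x^{\rm lo}$ collects the degrees $2,4,\dots,2k_0$. For any function $\phi$ of $u$, one has $\la\hat F_S,\phi\ra_Q=\EE_Q[\ell_S\,I(\calG)\phi(U)]$, and the $\ell_S$ are orthogonal. Bessel's inequality therefore has two consequences. First, by the monotonicity of $\kappa_k$,
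\begin{equation}\label{eq:hi}
\|g_x^{\rm hi}\|_2^2\le\kappa_{k_0}e^{2h}\le e^{2h-k_0}\le1 .
\end{equation}
Second, the positive operator $\mathcal T_k=\sum_{|S|=2k}\hat F_S\otimes\hat F_S$ on functions of $u$ has norm at most $\kappa_k$. Its trace is $W_k(1)$, so \eqref{eq:key} gives $\|\mathcal T_k\|_F\le\tau^{8k}$ for $1\le k\le k_0$.

Let $a_k(x)$ be the $L^2(\mu)$ norm of the part of $g_x$ of degree $2k$, and let $\Sigma=\EE_x\,\phi_x\otimes\phi_x$. Then
\[
\EE_xa_k(x)^2=\Tr(\mathcal T_k\Sigma)\le\tau^{8k}\|\Sigma\|_F,\qquad1\le k\le k_0.
\]
On the other hand, $0\le\phi_z\le F(z,\cdot)/\tau$, so that
\[
\tau^2\|\Sigma\|_F^2=\tau^2\,\EE_x\EE_z\la\phi_z,\phi_x\ra_Q^2\le\EE_x\|g_x\|_2^2\le2+\tau\|\Sigma\|_F .
\]
Hence, $\|\Sigma\|_F\le2/\tau$ and $\EE_xa_k(x)\le\sqrt2\,\tau^{4k-1/2}$.

\medskip
{\it Step 4: high moments.} By hypercontractivity,
\[
\EE_x\|g_x^{\rm lo}\|_{2/\tau}\le\sum_{k\ge1}(2/\tau)^k\sqrt2\,\tau^{4k-1/2}\le\tau^2 .
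\]
Thus $\calX=\{x:\|g_x^{\rm lo}\|_{2/\tau}\le\tau\}$ has measure at least $1-\tau$. For $x\in\calX$, the triangle inequality gives $\|g_x^{\rm hi}\|_{2/\tau}\le3e^h$. Interpolate between this bound and \eqref{eq:hi}, where the $L^2$ norm receives the exponent $\tau/(1-\tau)$. This yields $\|g_x^{\rm hi}\|_{1/\tau}\le3\exp(h-\tau k_0/2)\le\tau$. Adding the three parts of $g_x$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:weak}}

Take $\tau=(\eta/L)^{C_1}$, where $C_1$ is large and depends only on $\eps$. As $\eta/L\le1/2$, this makes $\tau$ and $L\sqrt\tau/\eta^2$ as small as needed. For layer $l$, one has $1/\omega\le\CC\,\Gamma_l$. Hence, for large $C_\eps$, condition \eqref{eq:budget} implies \eqref{eq:standing}. We attach the index $l$ to the objects of Section~\ref{sec:one}.

By data processing, we may assume that layer 1 is exceptional and $U_1=A^{(1)}$. For this layer, let $\calG_1$ and $\calX_1$ be the whole spaces, and let $\calH_1=\{m_1(u)\ge\tau\}$. Then $m_1=Z$, and $\calH_1$ fails with probability at most $\tau$. Moreover, $\|g_{1,x}\|_1\le1$ and
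\[
g_{1,x}(z)\le\tau^{-1}\EE_QR_xR_z=\tau^{-1}\prod_e(1+\lam_1^2x_ez_e/n)\le\tau^{-1}\exp\big(\lam_1^2\la x,z\ra^2/(2n)\big).
\]
Recall that
\begin{equation}\label{eq:chi}
\EE_z\exp\big(y\la x,z\ra^2/(2n)\big)\le(1-y)^{-1/2},\qquad0\le y<1 .
\end{equation}
Thus $\|g_{1,x}\|_{1/\lam_*}\le\CC/\tau$, and interpolation gives $\|g_{1,x}\|_{1/(1-L\tau)}\le(\CC/\tau)^{L\tau/\eps}$.

Denote the true labels by $\mathbf x=(x^{(1)},\dots,x^{(M)})$, and let $\mathbf z$ be an independent copy. Write $x_{[l]}=x^{(c(l))}$ and $z_{[l]}=z^{(c(l))}$. Let $\Omega$ be the event that $A\upl\in\calG_l$, $(x_{[l]},U_l)\in\calH_l$ and $x_{[l]}\in\calX_l$ for all $l$. By Lemma~\ref{lem:dens}(b) and Proposition~\ref{prop:flat}, $\PP(\Omega^c)\le\CC L\tau$. For $\mathbf u=(u_1,\dots,u_L)$, put
\[
\tilde p(\mathbf u)=\PP(\Omega,\ U_l=u_l\text{ for all }l),\qquad\bar p(\mathbf u)=\prod_l\PP(U_l=u_l),\qquad\pi(\mathbf u)=\prod_lQ_l(u_l)m_l(u_l).
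\]
Then $\pi\le\bar p$. The layers are independent given the labels, so
\[
\tilde p(\mathbf u)=\pi(\mathbf u)\,\EE_{\mathbf x}\prod_lI(x_{[l]}\in\calX_l)\,\phi_{l,x_{[l]}}(u_l),\qquad\tilde p(\mathbf u)\le\EE_{\mathbf z}\prod_lQ_l(u_l)F_l(z_{[l]},u_l).
\]
Multiply these two relations, sum over $\mathbf u$, and apply H\"older's inequality in $\mathbf z$:
\[
\sum_{\mathbf u}\frac{\tilde p(\mathbf u)^2}{\bar p(\mathbf u)}\le\EE_{\mathbf x}\EE_{\mathbf z}\prod_lI(x_{[l]}\in\calX_l)\,g_{l,x_{[l]}}(z_{[l]})\le(1+2\tau)^L(\CC/\tau)^{L\tau/\eps}\le1+\CC L\sqrt\tau .
\]
Since $\sum\tilde p\ge1-\CC L\tau$, it follows that
\[
\Big(\sum_{\mathbf u}|\tilde p-\bar p|\Big)^2\le\sum_{\mathbf u}\frac{(\tilde p-\bar p)^2}{\bar p}\le\CC L\sqrt\tau .
\]
The joint law of the summaries is within $\PP(\Omega^c)$ of $\tilde p$ in $\ell_1$. Hence, $\Dep(U_1,\dots,U_L)\le\CC(L\sqrt\tau)^{1/2}\le\eta$. \qed

\subsection{Proof of Theorem~\ref{th:mixed}}

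Drop the index $l$. Let $\EE_A$, $\Var_A$ and $\Cov_A$ refer to the posterior law of $z$ given $A$, whose density with respect to $\mu$ is $R_z(A)/Z(A)$. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with zero diagonal, and put
\[
\sigma^2(A)=\sup\big\{\Var_A(z^THz):\ H\in\mathcal S,\ \|H\|_F\le1\big\}.
\]

\begin{proposition}\label{prop:quad}
For a weak layer, under {\bf A2} and for $n$ large enough, $\EE_P\,\sigma^2(A)\le\CC$.
\end{proposition}

This is a fourth-order counterpart of the bound of El Alaoui and Gaitonde \cite{EG} for the covariance matrix of the Sherrington--Kirkpatrick model. As they do, we multiply by an approximate inverse of the covariance matrix. We take it to be the Bethe Hessian \cite{SKZ}, for which the errors have an exact combinatorial form.

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:quad}.} By {\bf A2}, $\te^2\log n\to0$. Define the matrix $\Delta$ by
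\[
\Delta_{ii}=1+\sum_j\frac{t_{ij}^2}{1-t_{ij}^2},\qquad\Delta_{ij}=-\frac{t_{ij}}{1-t_{ij}^2}\quad(i\ne j).
\]
Fix a small $a>0$. By \eqref{eq:norm} and Bernstein's inequality, with $Q$-probability at least $1-n^{-4}$, one has $\|T\|\le2|\lam|+a$ and $\max_i|\sum_jt_{ij}^2-\lam^2|\le a$. On this event, the absolute row sums of $\Delta-(1+\lam^2)I_n+T$ are at most $a+\CC|\te|$. Since $1+\lam^2-2|\lam|\ge\eps^2$, the event
\[
\mathcal E=\{\text{all eigenvalues of $\Delta$ lie in }[\eps^2/2,\,5]\}
\]
has $P(\mathcal E^c)\le\CC n^{-2}$ by \eqref{eq:contig}. As $\sigma^2(A)\le n^2$, it suffices to work on $\mathcal E$.

Let $v=\Delta z$ and $y_e=t_ez_e$. Then
\[
z_iv_i=1-\sum_{e\ni i}\frac{y_e}{1+y_e},\qquad R_z=\sum_Gy^G .
\]
Multiplying $R_z$ by the factors $y_e/(1+y_e)$ for distinct edges $e$ restricts the last sum to the sets $G$ that contain these edges. In the product $v_iv_j$, $i\neq j$, only the edge $\{i,j\}$ can be repeated, and for it we use $y^2/(1+y)^2=y/(1+y)-y/(1+y)^2$. Therefore,
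\begin{equation}\label{eq:zeta}
\zeta_{ij}:=v_iv_j+\frac{t_{ij}}{(1+y_{ij})^2}\qquad\text{satisfies}\qquad R_z\,\zeta_{ij}=z_iz_j\sum_G(1-d_i)(1-d_j)\,t^Gz^{\partial G}.
\end{equation}

For $X\in\mathcal S$, let $\zeta_X=\sum_{i\ne j}X_{ij}\zeta_{ij}$. Since $(1+y_e)^{-2}=(1+t_e^2-2t_ez_e)/(1-t_e^2)^2$, one has $\zeta_X=z^THz+c_X$, where $H\in\mathcal S$ and
\[
H_{ij}=(\Delta X\Delta)_{ij}-2\Delta_{ij}^2X_{ij}\quad(i\ne j),\qquad c_X=\Tr(\Delta X\Delta)+\sum_{i\ne j}X_{ij}\frac{t_{ij}(1+t_{ij}^2)}{(1-t_{ij}^2)^2}.
\]
On $\mathcal E$, one has $\Tr(XH)\ge(\eps^4/4-\CC\te^2)\|X\|_F^2$. Hence, the linear map $X\mapsto H$ is a bijection of $\mathcal S$, and $\|X\|_F\le\CC\|H\|_F$. Also, $|c_X|\le\CC\sqrt n\,\|X\|_F$, because $\sum_{i,j}t_{ij}^2\le\Tr\Delta\le5n$. Thus, for every $H\in\mathcal S$ with $\|H\|_F\le1$, there is $X$ with $\|X\|_F\le\CC$ such that
\begin{equation}\label{eq:var}
\Var_A(z^THz)\le\EE_A\zeta_X^2\le\big|\EE_A(\zeta_X\,z^THz)\big|+\CC\sqrt n\,|\EE_A\zeta_X| .
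\end{equation}
For distinct nodes $i,j,k,k'$, identity \eqref{eq:zeta} gives (we omit braces around sets)
\begin{align*}
Z\,\EE_A\zeta_{ij}&=\ell_{ij;\,ij},& Z\,\EE_A(\zeta_{ij}z_iz_k)&=\ell_{jk;\,j}+\ell_{jk;\,ij},\\
Z\,\EE_A(\zeta_{ij}z_kz_{k'})&=\ell_{ijkk';\,ij},& Z\,\EE_A(\zeta_{ij}z_iz_j)&=Z+\ell_{\emptyset;\,i}+\ell_{\emptyset;\,j}+\ell_{\emptyset;\,ij}.
\end{align*}
With each sum taken over distinct values of the indices that appear in it, define
\[
\mathcal N^2=n\sum\ell_{ij;\,ij}^2+\sum\ell_{ijkk';\,ij}^2+\sum\ell_{jk;\,j}^2+\sum\ell_{jk;\,ij}^2+\sum\ell_{\emptyset;\,i}^2+\sum\ell_{\emptyset;\,ij}^2 .
\]
By Lemma~\ref{lem:count}(b), each of the six terms has $Q$-expectation at most $\CC$. Substitute the four identities into \eqref{eq:var} and apply the Cauchy--Schwarz inequality to each resulting sum. For example,
\[
\sum_{i,j,k}|X_{ij}H_{ik}\,\ell_{jk;\,j}|\le\sum_i\|X(i,:)\|\,\|H(i,:)\|\,\mathcal N\le\|X\|_F\|H\|_F\,\mathcal N .
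\]
We obtain $Z\sigma^2(A)\le\CC(Z+\mathcal N)$ on $\mathcal E$. Hence, $\EE_P[\sigma^2(A)I(\mathcal E)]\le\CC\,\EE_Q(Z+\mathcal N)\le\CC$. \qed

\medskip\noindent
{\bf Proof of part (a).} We may assume that $b\te^2\le1$. There are sets $\mathcal D_u\subset\{\pm1\}^n$ such that, with $\varphi_u(A)=\EE_AI(z\in\mathcal D_u)$,
\[
\Dep(U,z)=\PP(z\in\mathcal D_U)-\EE\mu(\mathcal D_U)=\EE\varphi_U(A)-\EE\mu(\mathcal D_U).
\]
Let $A'$ be a copy of $A$ that is conditionally independent given $z$. Theorem~\ref{th:weak}, with $L=2$ and with $A'$ sent in full, gives $\Dep(U,A')\le\CC n^{-1/\CC}$. Since $\EE_P\varphi_u=\mu(\mathcal D_u)$ for each $u$,
\begin{equation}\label{eq:fresh}
\EE\varphi_U(A')-\EE\mu(\mathcal D_U)\le\CC n^{-1/\CC}.
\end{equation}

We pass from $A'$ to $A$ one edge at a time, in a random order. This is an entropy version of the interpolation arguments behind Pisier's inequality \cite{Pis}. Let $\xi=(\xi_e)$ be independent uniform variables on $[0,1]$. Let $A^s_e=A_e$ if $\xi_e<s$, and $A^s_e=A'_e$ otherwise. Each $A^s$ has law $P$. Let $D_e\varphi$ be the difference between the values of $\varphi$ with the coordinate $e$ set to 1 and to 0. It does not depend on that coordinate, and
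\[
\varphi_U(A)-\varphi_U(A')=\sum_e(A_e-A'_e)\,D_e\varphi_U(A^{\xi_e}).
\]
Let $\delta_e=\EE[A_e\mid z,\xi,U,(A_{e'}:\xi_{e'}<\xi_e)]-\EE[A_e\mid z]$. Given $z$, the matrix $A'$ is independent of $(A,\xi)$, so $A_e-A'_e$ can be replaced by $\delta_e$ under the expectation. By Pinsker's inequality and the chain rule, $2\sum_e\EE\delta_e^2$ does not exceed the mutual information between $A$ and $U$ given $z$, which is at most $b$. Applying the Cauchy--Schwarz inequality and integrating out $\xi_e$ in the term with index $e$, we get
\[
\big(\EE\varphi_U(A)-\EE\varphi_U(A')\big)^2\le b\int_0^1\EE\sum_e\big(D_e\varphi_U(A^s)\big)^2ds\le b\ \EE_P\max_u\sum_e\big(D_e\varphi_u(A)\big)^2 .
\]
By \eqref{eq:ising}, changing $A_e$ multiplies the posterior density by a factor proportional to $1+az_e$, where $|a|\le3|\te|$. This changes $\varphi_u$ by $a\,c_e/(1+a\EE_Az_e)$, where $c_e=\Cov_A(I(z\in\mathcal D_u),z_e)$. Moreover,
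\[
\sum_ec_e^2=\Cov_A\Big(I(z\in\mathcal D_u),\sum_ec_ez_e\Big)\le\sigma(A)\Big(\sum_ec_e^2\Big)^{1/2}.
\]
Hence, $\sum_e(D_e\varphi_u(A))^2\le\CC\te^2\sigma^2(A)$ for every $u$. By Proposition~\ref{prop:quad}, $\EE\varphi_U(A)-\EE\varphi_U(A')\le\CC|\te|\sqrt b$. Adding \eqref{eq:fresh} completes the proof. \qed

\medskip\noindent
{\bf Proof of part (b).} We follow \cite{Gav,KKS}. Let $h=\lceil\log n+\sum_{l'\ne l}b_{l'}\rceil$. We may assume that $h^2/n$ is smaller than a suitable constant. The values $u$ of $U_{-l}$ with probability below $e^{-h}$ have total probability at most $1/n$. For any other $u$, the posterior density $g$ of $z^{(c(l))}$ given $U_{-l}=u$ is at most $e^h$. Therefore, $\|g\|_{1+q}\le e^{qh}$, and hypercontractivity with $q=k/h$ gives $\sum_{|S|=2k}\hat g(S)^2\le(eh/k)^{2k}$ for $1\le k\le h$. The conditional law of $A$ given $u$ has density $Z+\sum_{S\ne\emptyset}\hat g(S)\ell_S$ with respect to $Q$. By Lemma~\ref{lem:count}(a), its squared total variation distance from $P$ is at most
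\[
\sum_{k\ge1}\kappa_k\sum_{|S|=2k}\hat g(S)^2\le\sum_{k=1}^h\Big(\frac{\CC h^2}{kn}\Big)^k+\Big(\frac{\CC h}n\Big)^he^h\le\frac{\CC h^2}n .
\]
Averaging the distance over $u$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

Choose $\eps$ small in terms of $\lam_1$ and $\lam_2$. Sufficiency is Theorem~\ref{th:upper}. If $c(1)\ne c(2)$ in the second region, then the weak layer is alone in its group, and the proof of Theorem~\ref{th:upper}(b) shows that it is not linked. For $\eta\le1/4$, a successful procedure must have $\Dep(U_1,U_2)\ge1/2$ when $c(1)=c(2)$. In particular, neither summary can be constant. Theorem~\ref{th:mixed} gives the second row, since $\Dep(U_1,U_2)\le\Dep(U_2,z^{(c(2))})$. Theorem~\ref{th:weak} gives the third row.

In the fourth region, we use the standard second moment argument. Let $\PP_=$ and $\PP_{\ne}$ be the laws of the full data under the two hypotheses. By \eqref{eq:chi} with $y=\lam_1^2+\lam_2^2$, the density of $\PP_=$ with respect to $Q_1\otimes Q_2$ has a bounded second moment. The density of $\PP_{\ne}$ is $Z_1Z_2$, and $\PP_=(Z_l<\tau)\le\tau$. Hence, $\PP_=(\mathcal E)\le2\tau+\CC\tau^{-1}\PP_{\ne}(\mathcal E)^{1/2}$ for every event $\mathcal E$. With $\tau=1/4$, this shows that the two error probabilities cannot both be small. \qed

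\subsection{Proofs of supplementary statements}
\label{sec:suppl}

\noindent
{\bf Proof of Lemma~\ref{lem:count}.} Give each edge the weight $y/n$, and each set of edges the product of the weights. A set $G$ with $\partial G=\emptyset$ is an edge-disjoint union of cycles, so $\kappa_0(y)\le\exp(\sum_{j\ge3}y^j)\le\CC$. The trails with two given endpoints have total weight at most $\sum_{j\ge1}n^{j-1}(y/n)^j\le\CC/n$. If $\partial G=S$ and $|S|=2k$, then $G$ splits into $k$ trails that pair up the nodes of $S$, and a set with even degrees. There are at most $(2k)^k$ pairings, which gives the bound for $\kappa_k(y)$.

Next, $\kappa_k(y)=\EE_x\,x^S\prod_e(1+yx_e/n)$. With $\tanh\beta=y/n$ and a standard normal $\xi$, the product is a positive constant times $\EE\exp(\sqrt\beta\,\xi\sum_ix_i)$. Hence, $\kappa_k(y)$ is proportional to $\EE\cosh^n(\sqrt\beta\xi)\tanh^{2k}(\sqrt\beta\xi)$, which is nonincreasing in $k$. This proves (a).

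For (b), note that, by parity, $G$ contributes to $\ell_{S;V}$ only if $d_i\ge I(i\in S)+2I(i\in V)$ for all $i$. Its contribution to the second moment is at most $(1+|G|)^4(\lam^2/n)^{|G|}\le\CC(\lam_*/n)^{|G|}$. All degrees outside $S\cup V$ are even. Therefore, $G$ splits into a set with even degrees and $j$ trails that have both endpoints in $S\cup V$ and no interior nodes there, where $j=\frac12\sum_{i\in S\cup V}d_i\ge|S|/2+|V|$. With $y=\lam_*$, the total weight of such sets $G$ is at most $\CC(\CC/n)^j$. Summation over $j$ completes the proof. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:bbp}.} By \eqref{eq:norm}, $\|W\|\le2+o(1)$ in probability. Expand $u_a^TW^ju_{a'}$ as a sum over walks of length $j$, with coefficients $\pm1/n$. Only the walks that use each of their edges at least twice contribute to the mean. The walks of a given shape with $n_1$ nodes and $n_2$ edges contribute $O(n^{n_1-1-n_2})$, with an additional factor $o(1)$ if $j>2n_2$. Thus, only the walks that traverse each edge of a tree exactly twice survive. They are closed, so the mean tends to $I(a=a')$ times the $j$-th moment of the semicircle law. The variance involves only pairs of walks that share an edge. Their union is connected, so the same count bounds the variance by $O(1/n)$.

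Consequently, for fixed $x>2$, one has $u_a^T(xI_n-W)^{-1}u_{a'}\to I(a=a')\,s(x)$ in probability. Here $s(x)=(x-\sqrt{x^2-4})/2$ decreases from 1, and $s(\beta+1/\beta)=1/\beta$ for $\beta>1$. Let $H=\sum_a\beta_au_au_a^T$. When $\|W\|<x$, the largest eigenvalue of $W+H$ is below $x$ if and only if that of $(xI_n-W)^{-1/2}H(xI_n-W)^{-1/2}$ is below 1. Apart from zeros, the eigenvalues of the latter matrix are $\beta_as(x)+o(1)$. Applying this also to $-W-H$, we obtain the claim with probability tending to one. Finally, the norm is a convex Lipschitz function of independent entries of size $o(1/\sqrt{\log n})$, so Talagrand's inequality makes the event very likely. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:ising}.} We use the Gaussian decomposition of \cite{BB}. The matrix $D=J+I_n/4$ has eigenvalues in $[0,1/2]$ and defines the same law. Tilt this law by $e^{\la v,z\ra}$. The tilted law is a mixture over $\xi\in\mathbb R^n$ of product laws with mean vectors $\tanh(D^{1/2}\xi+v)$. The density of $\xi$ is proportional to $e^{-\|\xi\|^2/2}\prod_i\cosh(D^{1/2}\xi+v)_i$, and the Hessian of its negative logarithm is at least $I_n/2$. For a unit vector $a$, the function $\xi\mapsto\la a,\tanh(D^{1/2}\xi+v)\ra$ is $2^{-1/2}$-Lipschitz. By the Brascamp--Lieb variance inequality \cite{BL}, its variance is at most 1. The conditional variance of $\la a,z\ra$ given $\xi$ is also at most 1. Thus the Hessian of $v\mapsto\log\EE e^{\la v,z\ra}$ has norm at most 2 everywhere. Since $\EE z=0$ by symmetry, both claims follow. \qed

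\medskip\noindent
{\bf Proof of Lemma~\ref{lem:dens}.} By \eqref{eq:contig}, $P(\calG^c)\le\CC n^{-1/4}\le\CC\tau$. Also,
\[
\PP(A\in\calG,\ m(U)<\tau)=\EE_u\big[m(u)I(m(u)<\tau)\big]\le\tau .
\]
For (b), it therefore remains to bound $\PP(A\in\calG,\ z\in\mathcal D_U)$, where $\mathcal D_u=\{z:F(z,u)>e^hm(u)\}$ if $m(u)\ge\tau$, and $\mathcal D_u=\emptyset$ otherwise. Note that $\mu(\mathcal D_u)\le e^{-h}$.

If $\te^2>4\alpha^2$, then $b\le h/4$. The definition of $\calG$ gives $0\le F^w\le n2^b\le\tau e^h$ for real $|w|\le1$. Thus all $\mathcal D_u$ are empty, and (a) follows from $\EE_uF^w\le1$. From now on, let $\te^2\le4\alpha^2$ and put $N=h^2/(\te^2n)$. Then $N\ge n/4$, $b\le\alpha N$ and $h\le4\alpha N$.

(a) Let $A,A'$ be independent with law $Q$, and let $X=I(A,A'\in\calG)\,\EE_zR_z^w(A)R_z^w(A')$. Then $\EE X\le1$. The event $\{f(A)=f(A')=u\}$ has probability $Q(u)^2$, so the Cauchy--Schwarz inequality gives
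\begin{equation}\label{eq:split}
\EE_u\EE_z(F^w)^2=\sum_u\frac{\EE[X\,I(f(A)=f(A')=u)]}{Q(u)}\le e^h+2^b\big(\EE X^2I(X>e^h)\big)^{1/2}.
\end{equation}
Extend $J$ affinely to real arguments. The function $\varphi(A,A')=\log\EE_z\exp(z^T(J(A)+J(A'))z/2)$ is convex. On $\calG\times\calG$, by \eqref{eq:onG}, it is within $2n^{3/4}$ of $\log X-2\EE_Q\chi$, and $\|J(A)+J(A')\|\le1/4$. By Lemma~\ref{lem:ising}, the corresponding matrix $\EE zz^T$ has squared Frobenius norm at most $4n$. Hence, $\|\nabla\varphi\|^2\le36\,\te^2n$ on $\calG\times\calG$.

With probability at least $1/2$, one has $A,A'\in\calG$ and $X\le4$. If $X>e^{jh}$ with $j\ge1$, then $\varphi$ exceeds all its values on that event by at least $jh/2$. Thus \eqref{eq:tal} gives $\PP(X>e^{jh})\le2e^{-j^2N/576}$, and
\[
\EE X^2I(X>e^h)\le\sum_{j\ge1}2\exp\big(2(j+1)h-j^2N/576\big)\le e^{-N/1000}.
\]
Since $b\le\alpha N$, the last term in \eqref{eq:split} is at most 1.

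(b) Now \eqref{eq:ising} applies with $w=1$. Define
\[
Z_u(A)=\EE_z\,I(z\in\mathcal D_u)R_z(A),\qquad V(A)=\EE_z\EE_x\,R_z(A)R_x(A)\la z,x\ra^2 .
\]
Then $\EE_QZ_u\le e^{-h}$ and $\EE_QV=n\kappa_0+n(n-1)\kappa_1\le\CC n$. Let
\[
\mathcal B_u=\{A\in\calG:\ Z_u(A)>\tau,\ V(A)\le n/\tau^2\}.
\]
For nonempty $\mathcal D_u$, the function $\varphi_u(A)=\log\EE_z\,I(z\in\mathcal D_u)\exp(z^TJ(A)z/2)$ is convex. On $\calG$, it is within $n^{3/4}$ of $\log Z_u-\EE_Q\chi$. On $\mathcal B_u$,
\[
\|\nabla\varphi_u\|^2\le\frac{9\te^2}{Z_u^2}\sum_e\big(\EE_z\,I(z\in\mathcal D_u)R_zz_e\big)^2\le\frac{9\te^2V}{Z_u^2}\le\frac{9\te^2n}{\tau^4}.
\]
The event $\{A\in\calG,\ Z_u\le4e^{-h}\}$ has $Q$-probability at least $1/2$. On $\mathcal B_u$, the function $\varphi_u$ exceeds all its values on that event by at least $h/2$. By \eqref{eq:tal}, $Q(\bigcup_u\mathcal B_u)\le2^{b+1}e^{-\tau^4N/144}\le\tau^2$. Finally, since $Z_u\le Z$, inequality \eqref{eq:contig} gives
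\[
\PP(A\in\calG,\ z\in\mathcal D_U)=\EE_Q\big[I(\calG)Z_U(A)\big]\le\tau+P\Big(\bigcup_u\mathcal B_u\Big)+P(V>n/\tau^2)\le\CC\tau ,
\]
which completes the proof. \qed

\end{document}
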